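\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}

\title[Optimal Debiasing without Positivity]{Optimal Debiased Plug-in Estimation without Positivity along a Stratified Universal Least Favorable Submodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately an average treatment effect can be estimated from black-box nuisance estimates when nothing is assumed about overlap. Up to universal constants, the finite-sample minimax error is the sum of Le Cam's two-point bound and an explicit bilinear modulus of the two nuisance errors. This holds for every distribution of the propensity score, provided the allowed outcome error exceeds the parametric rate by a logarithmic factor. The modulus replaces the product rule of doubly robust estimation. The optimum is attained by a plug-in estimator that needs no knowledge of the overlap, the nuisance errors or the confidence level. It follows a kernel flow on a universal least favorable submodel with one coordinate for each dyadic range of the estimated propensity score. The estimator is efficient when the inverse propensity scores are integrable and the modulus is $o(n^{-1/2})$. Using many score equations matters: with a single one, the universal least favorable path can lose a power of $n$ even when the propensity score is known.
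\end{abstract}

\maketitle

\section{Introduction}

Doubly robust estimation of an average treatment effect (ATE) rests on one inequality. Suppose the propensity score and the outcome regression are learned with errors $\alpha$ and $\beta$. Then augmented inverse probability weighting (AIPW) and targeted maximum likelihood estimation (TMLE) have error of order $n^{-1/2}+\alpha\beta$ \cite{RRZ,vdLR,DML}, and no method that treats the learners as black boxes does better \cite{BKW,JS}. The inequality requires the true and estimated propensity scores to stay away from zero and one. When they do not, the usual remedy is truncation, at a level that ought to depend on the unknown nuisance errors.

Chen, Liu and Malenica \cite{CLM} suggest another route. Their estimator, ULFS--KDPE, combines the universal least favorable submodel (ULFS) of \cite{vdLG} with the kernel debiasing of \cite{KDPE}. It moves an initial estimate along a likelihood-increasing flow that solves many score equations at once. In their simulation with a near-violation of positivity, it is markedly more accurate than TMLE. Their theory cannot account for this, because it gives both estimators the same first-order expansion. Two questions remain. What is the best possible accuracy without positivity? Can a flow of this kind attain it?

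In this paper we answer both. Let $e$ be the propensity score, let $\kappa=e\wedge(1-e)$, and put
\[
B(r,s)=\sup\bigl\{E[u(X)v(X)]:\ 0\le u,v\le1,\ E[\kappa u^2]\le r^2,\ E[\kappa v^2]\le s^2\bigr\}.
\]
With nuisance errors measured in Hellinger distance, the optimal error at confidence level $1-\delta$, among laws with comparable overlap, is of order
\begin{equation}\label{eq:main}
B\Bigl(\sqrt{\log(1/\delta)/n},\,1\Bigr)+B(\alpha,\beta).
\end{equation}
Under strict overlap this is the classical rate. In general it is attained by fluctuating the outcome regression separately on each set where the estimated propensity score lies between two consecutive powers of $1/2$.

\subsection{Contributions}

First, we bound the error of this estimator by \eqref{eq:main}, with $\beta$ increased by $\sqrt{\log n/n}$, for every distribution, initial estimate, sample size and confidence level (Theorem~\ref{thm:upper}). Second, we prove a matching lower bound for every distribution of the propensity score (Theorem~\ref{thm:minimax}).

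Third, we obtain the replacement for the product rule in efficiency theory (Proposition~\ref{prop:poly} and Theorem~\ref{thm:eff}). If $P(\kappa\le t)\asymp t^\gamma$ with $\gamma>1$, it reads
\[
(\alpha\wedge\beta)\,(\alpha\vee\beta)^{(\gamma-1)/(\gamma+1)}=o(n^{-1/2}).
\]
For equal errors, the threshold $n^{-1/4}$ thus becomes $n^{-(\gamma+1)/(4\gamma)}$. If $\gamma<1$, only the smaller of the two errors matters.

Finally, we show that AIPW and the usual one-step TMLE do not satisfy our bound, whether they are untruncated or truncated by any rule that ignores the observed treatments and outcomes (Proposition~\ref{prop:fail}).

\subsection{Related Work}

Khan and Tamer \cite{KT} showed that weak overlap can rule out root-$n$ estimation. Common responses are to change the target population \cite{Crump} or to trim or truncate the weights \cite{MW,Gruber}. Xu, Gruber and van der Laan \cite{XGL} compare targeting and truncation strategies for TMLE. The closest result with estimated nuisances is that of Dorn \cite{Dorn}. He establishes valid Wald intervals for thresholded AIPW under a polynomial tail condition, with sup-norm nuisance rates and a threshold matched to those rates.

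On the minimax side, the first term of \eqref{eq:main} is a modulus of continuity in the sense of Donoho and Liu \cite{DL}. For known propensities and finitely many actions, Ma, Zhu, Jiao and Wainwright \cite{MZJW} found the minimax squared error and attained it with an optimized threshold. The results of \cite{AK,MDWB} allow poor overlap but place the regression in a known function class. The black-box formulation is due to Balakrishnan, Kennedy and Wasserman \cite{BKW}, and Jin and Syrgkanis \cite{JS} solved it for the ATE under strict overlap. To our knowledge, neither the black-box rate without overlap nor an estimator adapting to it was known.

Several of our ingredients are old. Stratification on the propensity score goes back to Rosenbaum and Rubin \cite{RR}, and Kang and Schafer \cite{KS} used it to correct an outcome regression. Calibration as a way to stabilize weights is studied in \cite{vdLLCL}, under positivity of the true propensity score. The one-step flow for weighted treatment effects is analyzed in \cite{LLM}. Our lower bound uses rapidly oscillating alternatives of the kind introduced by Robins and Ritov \cite{RoRi}.

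\section{Problem Setup and Notation}

We observe $n\ge2$ independent copies of $O=(X,A,Y)$. The covariate $X$ takes values in an arbitrary measurable space, and $A$ and $Y$ are binary. The law $P$ is specified by the covariate distribution $P_X$ and three measurable functions with values in $[0,1]$:
\[
e(x)=P(A=1\mid X=x),\qquad Q_a(x)=P(Y=1\mid A=a,X=x),\quad a=0,1.
\]
We allow $e$ to equal $0$ or $1$, and regard the chosen versions of $Q_0,Q_1$ as part of $P$.

We are given initial estimates $\hat e$ with values in $[0,1]$ and $\hat Q_0,\hat Q_1$ with values in $(0,1)$. They are trained on independent data and treated as fixed. With
$h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$, their errors are
\[
\alpha(P)^2=E[h^2(e,\hat e)],\qquad
\beta(P)^2=E\bigl[e\,h^2(Q_1,\hat Q_1)+(1-e)\,h^2(Q_0,\hat Q_0)\bigr].
\]
Each is at most the excess log-loss of the corresponding learner on the observed data. In particular, a small $\beta(P)$ does not require $\hat Q_1$ to be accurate where nobody is treated.

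\medskip\noindent\textbf{Notation:}
Both $E[f]$ and $Pf$ denote integration over one observation, with fitted functions held fixed. The symbols $\mathbb E$ and $\Pr$ refer to the sample, and $\Pn$ is the empirical measure. We write $\|u\|_f^2=E[fu^2]$ and
\[
\kappa=e\wedge(1-e),\quad \hat\kappa=\hat e\wedge(1-\hat e),\quad
r_\delta=\sqrt{\log(1/\delta)/n},\quad \ell_n=\sqrt{\log n/n}.
\]
Unless stated otherwise, $c,C$ and the constants implicit in $\asymp$ are positive and universal.

\subsection{Target Parameter}

The targets are the means $\mu_a=E[Q_a(X)]$ and the ATE $\psi=\mu_1-\mu_0$.

\section{Preliminaries}

\subsection{Least favorable submodels}

When $E[1/e]<\infty$, the efficient influence function of $\mu_1$ is
\[
\phi_1=A(Y-Q_1)/e+Q_1-\mu_1,
\]
and $\phi_0$ is defined symmetrically. Given a positive working propensity score $g$, the path
\begin{equation}\label{eq:single}
t\mapsto\expit\bigl(\logit\hat Q_1+t/g\bigr)
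\end{equation}
has, at every $t$, a score equal to the outcome component of the current efficient influence function. It is therefore the ULFS for the outcome factor of the likelihood \cite{vdLG}. One-step TMLE maximizes the likelihood along \eqref{eq:single} and averages the fit over the observed covariates.

\subsection{The overlap modulus}

\begin{definition}
For a function $f$ of $x$ with values in $[0,1]$, and $r,s\ge0$, let
\[
B_f(r,s)=\sup\{E[uv]:0\le u,v\le1,\ \|u\|_f\le r,\ \|v\|_f\le s\},\qquad \omega_f(r)=B_f(r,1).
\]
\end{definition}

Since $\|1\|_f\le1$, we have $\omega_f(r)=\sup\{E[u]:0\le u\le1,\ \|u\|_f\le r\}$. Thus $\omega_e(r)$ measures how far $\mu_1$ can move when $Q_1$ is perturbed by a statistical distance of order $r$. In $B_e$, the function $u$ represents a relative error in the propensity score and $v$ an error in the regression.

\begin{proposition}\label{prop:B}
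The modulus $B_f(r,s)$ is symmetric and nondecreasing in $(r,s)$ and nonincreasing in $f$. For $K\ge1$,
\begin{gather*}
B_f(Kr,s)\le KB_f(r,s),\qquad B_f(r+r',s)\le B_f(r,s)+B_f(r',s),\\
B_f(r,s)\le\omega_f(r),\qquad r\wedge1\le\omega_f(r).
\end{gather*}
If $E[1/f]<\infty$, then $\omega_f(r)\le r\sqrt{E[1/f]}$.
\end{proposition}

The proof is in Appendix A. We use these properties without further comment.

\section{The Stratified One-Step Estimator}

We describe the treated arm. The control arm is handled by replacing $(A,\hat e,\hat Q_1)$ with $(1-A,1-\hat e,\hat Q_0)$.

\subsection{Kernel and induced flow}

Let $g=\hat e\vee n^{-1}$ and $J=\lfloor\log_2n\rfloor$. Define
\[
S_j=\{x:2^{-j-1}<g(x)\le2^{-j}\},\qquad w(x)=2^{-j}/g(x)\ \text{ for }x\in S_j,\qquad 0\le j\le J.
\]
Then $1\le w<2$. For $t\in[-\infty,\infty]$, put
\begin{equation}\label{eq:path}
q_t=\expit(\logit\hat Q_1+tw),\qquad q_{-\infty}=0,\quad q_\infty=1.
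\end{equation}
Consider the submodel that equals $q_{t_j}$ on $S_j$ for each $j$. Each coordinate is a ULFS, up to a constant change of speed, for the stratum mean $E[\one_{S_j}Q_1]$. The path \eqref{eq:single} is the line $t_j=2^jt$ inside this submodel.

We move through the submodel by the kernel flow
\[
\frac{d}{ds}\logit Q^{(s)}(x)=\Pn\bigl[K(x,X)A\{Y-Q^{(s)}(X)\}\bigr],\qquad Q^{(0)}=\hat Q_1,
\]
where $K(x,x')=\sum_j\one_{S_j}(x)\one_{S_j}(x')w(x)w(x')$. In coordinates, the flow is
\begin{equation}\label{eq:score}
\dot t_j=\Pn\bigl[\one_{S_j}Aw(Y-q_{t_j})\bigr].
\end{equation}
If $S_j$ contains a treated observation, the right side is Lipschitz and strictly decreasing in $t_j$. It then has a unique zero $\hat t_j\in[-\infty,\infty]$, and the flow converges to that zero. Otherwise the coordinate stays at $\hat t_j=0$. No stopping rule is needed.

\subsection{Algorithm}

In each stratum, compute $\hat t_j$ by a logistic regression of $Y$ on the single covariate $w$ among the treated, with offset $\logit\hat Q_1$. Report
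\[
\hat\mu_1=\Pn\tilde Q_1,\qquad\tilde Q_1=\sum_j\one_{S_j}q_{\hat t_j},\qquad\hat\psi=\hat\mu_1-\hat\mu_0.
\]
These are plug-in estimates from one fitted distribution. The floor $1/n$ only limits the number of strata, and is the same for every problem.

Three features of the construction drive the analysis. An observation with a tiny propensity score can change the fit only within its own stratum. Within a stratum, only ratios of estimated propensities enter, so an error in their overall level cancels. And because the strata are dyadic, their second-order errors form a geometric series.

\section{Theoretical Results}

\subsection{Finite-Sample Error Bound}

The first theorem places no condition on $P$ or on the accuracy of the initial estimates. Its proof is in Appendix B.

\begin{theorem}\label{thm:upper}
For every $P$, all initial estimates, every $n\ge2$ and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,
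\[
|\hat\mu_1-\mu_1|\le C\bigl\{\omega_e(r_\delta)+B_e\bigl(\alpha(P),\,\beta(P)+\ell_n\bigr)\bigr\}.
\]
The same bound holds for $\hat\mu_0$ with $1-e$ in place of $e$, and for $\hat\psi$ with $\kappa$ in place of $e$.
\end{theorem}

The estimator does not depend on $\delta$, so the tail bound can be integrated. The root mean squared error therefore obeys the same bound with $n^{-1/2}$ in place of $r_\delta$.

\subsection{Minimax Optimality}

Fix $P_X$ and the initial estimates. Let $\mathcal P(\alpha,\beta)$ consist of all $P$ with this covariate law such that $\alpha(P)\le\alpha$ and $\beta(P)\le\beta$. Let $\mathcal P'(\alpha,\beta)$ be the subset on which $\kappa\ge\hat\kappa/2$, so that the true overlap is not much worse than its estimate. Define
\[
\mathfrak R(\mathcal P)=\inf\Bigl\{x\ge0:\ \text{some estimator $T$ has }\sup_{P\in\mathcal P}\Pr\nolimits_P(|T-\psi(P)|>x)\le\delta\Bigr\}.
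\]
The competing estimator $T$ may use $P_X$, the initial estimates, $\alpha$, $\beta$ and $\delta$.

\begin{theorem}\label{thm:minimax}
Let $P_X$ be nonatomic, let $\hat e$ be arbitrary, and let $\hat Q_0,\hat Q_1$ take values in $[1/4,3/4]$. For all $n\ge2$, $\delta\in(0,1/10]$, $\alpha\ge0$ and $\beta\ge r_\delta\vee\ell_n$,
\begin{align*}
\mathfrak R(\mathcal P'(\alpha,\beta))&\asymp\omega_{\hat\kappa}(r_\delta)+B_{\hat\kappa}(\alpha,\beta),\\
\mathfrak R(\mathcal P(\alpha,\beta))&\asymp\omega_{\hat\kappa}(r_\delta)+B_{\hat\kappa}(\alpha,\alpha\vee\beta).
\end{align*}
The estimator $\hat\psi$ attains both rates.
\end{theorem}

The second rate can be larger because a propensity error of size $\alpha$ can conceal a region where one treatment is never given. For polynomial tails the modulus is explicit.

\begin{proposition}\label{prop:poly}
Suppose $P(f(X)\le t)\asymp t^\gamma$ for $t\in(0,1]$, where $\gamma>0$. For $0<r\le s\le1$,
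\[
B_f(r,s)\asymp
\begin{cases}
r\,s^{(\gamma-1)/(\gamma+1)},&\gamma>1,\\
r\sqrt{1+\log(s/r)},&\gamma=1,\\
r^{2\gamma/(\gamma+1)},&\gamma<1.
\end{cases}
\]
Here the constants depend on $\gamma$ and on those in the hypothesis.
\end{proposition}

For example, when $\gamma=2$ the efficiency bound is finite, yet two equally accurate learners must reach $n^{-3/8}$ for root-$n$ estimation to be possible. When $\gamma<1$ and $\delta$ is fixed, the first rate in Theorem~\ref{thm:minimax} is $\{n^{-1/2}+\alpha\wedge\beta\}^{2\gamma/(\gamma+1)}$. One good learner then still suffices, but a second brings no further gain. Both results are proved in Appendix C.

\subsection{Asymptotic Linearity and Efficiency}

In regular problems the stratification costs nothing to first order. We now fix $P$ and let the initial estimates depend on $n$. The proof is in Appendix D.

\begin{theorem}\label{thm:eff}
Suppose $E[1/\kappa]<\infty$. Let $\alpha(P)\le\alpha_n\to0$ and $\beta(P)\vee\ell_n\le\beta_n\to0$, and assume $B_\kappa(\alpha_n,\beta_n)=o(n^{-1/2})$. Then
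\[
\hat\mu_a-\mu_a=\Pn\phi_a+o_P(n^{-1/2}),\qquad a=0,1.
\]
Hence $\hat\psi$ is efficient, and so are the plug-in risk ratio and odds ratio if $\mu_0,\mu_1\in(0,1)$.
\end{theorem}

If $Q_0,Q_1$ are bounded away from $0$ and $1$, the first assumption says exactly that the efficiency bound is finite. The condition on $B_\kappa$ matches the lower bound: the proof of Theorem~\ref{thm:minimax} gives two indistinguishable hypotheses whose ATEs differ by a constant multiple of the modulus.

\section{Comparison with Single-Score Estimators}

For a truncation level $\tau\in[0,1]$, let $g_\tau=\hat e\vee\tau$. Let $T_\tau$ be either the AIPW estimator $\Pn[\hat Q_1+A(Y-\hat Q_1)/g_\tau]$ or the one-step TMLE along \eqref{eq:single} with $g=g_\tau$. The following examples, verified in Appendix D, show that a universal least favorable path alone does not give Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:fail}
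Let $X\in\{0,1\}$ with $P(X=0)=m$. Let $Q_1(0)=1/4$, $Q_1(1)=3/4$, $\hat Q_1\equiv1/2$ and $e(1)=\hat e(1)=1$.
\begin{enumerate}
\item[(i)] Take $m=n^{-1/2}$ and $e(0)=\hat e(0)=1/n$. For large $n$, the mean squared error of $T_0$ is at least $cn^{-1/2}$, while that of $\hat\mu_1$ is at most $C/n$.
\item[(ii)] Take $m=n^{-1/3}$ and $\hat e(0)=m/4$. Let $\tau$ be any function of $n$, the initial estimates and $X_1,\dots,X_n$. Fix $\delta$. Under one of the two laws $e(0)=m/4$ and $e(0)=1$, with probability at least $1/2-o(1)$, the error of $T_\tau$ exceeds the bound of Theorem~\ref{thm:upper} by a factor of at least $c_\delta n^{1/6}$.
\end{enumerate}
\end{proposition}

\section{Discussion and Future Work}

The suggestion of \cite{CLM}, that solving many score equations stabilizes a plug-in estimator under limited overlap, holds in a strong form. About $\log_2n$ suitably chosen equations give the optimal error for every degree of overlap. Our theorems concern the finite-rank kernel above, and we make no claim about the Gaussian kernel used in \cite{CLM}.

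The results have limits. We have not optimized the constants, and we do not know whether the term $\ell_n$ can be removed. The lower bound concerns regressions away from $0$ and $1$, and smaller errors should be possible for rare outcomes. The rate is also a worst case over where the nuisance errors lie, so guarantees in a norm stronger than Hellinger distance could improve it. Longitudinal treatments, where products of propensities make weak overlap common, are the natural next case.

\appendix

\section{The Flow in One Stratum}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
Symmetry and monotonicity are immediate. For the scaling bound, replace $u$ by $u/K$. For subadditivity, write $u=\theta u+(1-\theta)u$ with $\theta=r/(r+r')$. The remaining claims follow from $uv\le u$, from the choice $u\equiv r\wedge1$, and from Cauchy--Schwarz.
\end{proof}

For $p\in[0,1]$, $q\in(0,1)$ and $h=h(p,q)$, we have
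\begin{equation}\label{eq:hell}
|p-q|\le h,\quad h^2\le2|p-q|,\quad h^2\le\frac{(p-q)^2}{q(1-q)},\quad |p-q|\le h^2+3h\sqrt{q(1-q)}.
\end{equation}
The first three are standard. For the last, assume $q\le1/2$ by symmetry and note that $|p-q|\le h(\sqrt p+\sqrt q)\le h(h+2\sqrt q)$.

We also need a maximal inequality. Let $t\mapsto f_t$ be pointwise continuous and nondecreasing on an interval, with $|f_t|\le F$. Let $\nu_k$ be the empirical measure of $k$ draws from $\nu$. Then
\begin{equation}\label{eq:chain}
\mathbb E\sup_t|(\nu_k-\nu)f_t|\le C\min\bigl\{\nu F,\sqrt{\nu F^2/k}\bigr\}.
\end{equation}
The first bound is trivial. For the second, the subgraphs are nested and hence form a VC class of index at most $2$, so \cite[Theorems 2.6.7 and 2.14.1]{vdVW} apply.

Now let $\nu$ be a law of $(X,Y)$ with regression function $Q$. Let $1\le w\le2$, and let $q_t$ be as in \eqref{eq:path}, starting from $\hat Q$. For $k\ge1$ define
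\[
M(t)=\frac{\nu_k[w(Y-q_t)]}{\nu w},\qquad z(t)=\frac{\nu[w(q_t-Q)]}{\nu w},\qquad H(t)^2=\nu[h^2(q_t,\hat Q)].
\]
Let $\hat t$ and $t^*$ be the zeros of $M$ and $z$ in $[-\infty,\infty]$. Put $Z=z(\hat t)\in[-1,1]$ and $b^2=\nu[h^2(Q,\hat Q)]$.

\begin{lemma}\label{lem:one}
There is a universal constant $C_0$ such that:
\begin{enumerate}
\item[(i)] $\Pr(|Z|\ge x)\le2\exp(-kx^2/8)$ for $x>0$;
\item[(ii)] $\mathbb E|Z-M(t^*)|\le Ck^{-2/3}$, and hence $|\mathbb EZ|\le Ck^{-2/3}$;
\item[(iii)] $\Pr(H(\hat t)\ge x)\le2\exp(-ckx^2)$ for $x>C_0b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $z$ is continuous and strictly increasing. If it never reaches $x$, the event $\{Z\ge x\}$ is empty. Otherwise let $z(t)=x$, so that this event equals $\{M(t)\ge0\}$. Since $M(t)$ is an average of $k$ variables in $[-2,2]$ with mean $-x$, Hoeffding's inequality applies. The lower tail is symmetric.

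(ii) Let $f_t=w(q_t-q_{t^*})/\nu w$. Then $\nu f_t=z(t)$ and $M(t^*)=\nu_kf_{\hat t}$, so
\[
M(t^*)-Z=(\nu_k-\nu)f_{\hat t}.
\]
The family $\{f_t:|z(t)|\le k^{-1/3}\}$ has as an envelope the difference $F$ of its two extreme members. This satisfies $F\le2$ and $\nu F\le2k^{-1/3}$. By \eqref{eq:chain}, the event $\{|Z|\le k^{-1/3}\}$ contributes at most $Ck^{-2/3}$ to the expectation. By (i), its complement contributes at most $6\exp(-k^{1/3}/8)$. Finally, $\mathbb EM(t^*)=0$.

(iii) The function $H$ is continuous and strictly increasing on $[0,\infty]$. By symmetry, it suffices to take $t>0$ with $H(t)=x$ and to bound $\Pr(M(t)\ge0)$. Put $D=\nu[q_t-\hat Q]$ and $V=\nu[\hat Q(1-\hat Q)]$. We claim that
\begin{equation}\label{eq:global}
D\ge c\,(x^2+x\sqrt V).
\end{equation}
In view of the last bound in \eqref{eq:hell}, this says that the path is least favorable, up to a constant, at every Hellinger distance.

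By \eqref{eq:hell}, $D\ge x^2/2$. For $0\le s\le1$, we have $\partial_sq_s=wq_s(1-q_s)\asymp\hat Q(1-\hat Q)$ pointwise, because the logit has moved by at most $2$. If $t\le1$, this gives $D\ge ctV$ and, by \eqref{eq:hell}, $x^2\le Ct^2V$. Hence $D\ge cx\sqrt V$. If $t>1$, it gives $D\ge cV$, and taking the geometric mean with $D\ge x^2/2$ gives $D\ge cx\sqrt V$ again. This proves \eqref{eq:global}.

By \eqref{eq:hell} and Cauchy--Schwarz, $\nu|Q-\hat Q|\le b^2+3b\sqrt V$. This is at most $D/4$ if $C_0$ is large enough. The variable $w(Y-q_t)$ therefore has mean at most $2(D/4)-D=-D/2$. It is bounded by $2$, and its second moment is at most
\[
4\nu|Y-q_t|\le4\bigl(2V+\nu|Q-\hat Q|+D\bigr)\le8(V+D).
\]
Bernstein's inequality gives $\Pr(M(t)\ge0)\le\exp\{-ckD^2/(V+D)\}$. By \eqref{eq:global},
$D^2/(V+D)\ge\frac12\min(D^2/V,D)\ge cx^2$.
\end{proof}

\section{Proof of the Finite-Sample Bound}

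It suffices to treat $\mu_1$. The control arm is symmetric, and the ATE follows from a union bound because $B_e,B_{1-e}\le B_\kappa$. Write $Q,\hat Q,\tilde Q,B,\omega,\alpha,\beta$ for $Q_1,\hat Q_1,\tilde Q_1,B_e,\omega_e,\alpha(P),\beta(P)$, and put $\omega_1=\omega(n^{-1/2})$.

Discard strata of probability zero, and let $E_j$ denote expectation given $X\in S_j$. Define
\[
m_j=P(X\in S_j),\qquad\bar e_j=E_j[e],\qquad k_j=nm_j\bar e_j,\qquad c_j=E_j[e/g].
\]
If $\bar e_j>0$, put $\tilde g=c_jg$ and $\rho=e/\tilde g$ on $S_j$, so that $\bar e_j/2\le\tilde g\le2\bar e_j$. If $\bar e_j=0$, put $\rho=1$. In both cases, almost surely on $S_j$,
\begin{equation}\label{eq:rho}
E_j[\rho]=1,\qquad2^{-j-1}c_j\le\bar e_j\le2^{-j}c_j,\qquad\tfrac12\bar e_j\rho\le e\le2\bar e_j\rho.
\end{equation}
Let $\mathcal U=\{j:c_j\notin[1/4,4]\}$ be the set of badly calibrated strata. Outside $\mathcal U$ we have $\bar e_j\asymp2^{-j}$. Let $\alpha_*^2=E[(\sqrt e-\sqrt g)^2]$, and note that $\alpha_*\le\alpha+n^{-1/2}$.

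With $\Delta=\tilde Q-Q$ and $Z_j=E_j[\rho\Delta]\in[-1,1]$, the error decomposes as
\begin{equation}\label{eq:dec}
\hat\mu_1-\mu_1=(\Pn-P)Q+(\Pn-P)\Delta+\sum_jm_jZ_j+E[(1-\rho)\Delta].
\end{equation}

\subsection{Deterministic bounds}

\begin{lemma}\label{lem:thr}
For $r>0$, let $\mathcal T_r=\{j:2\omega(r)\bar e_j<r^2\}$. Then
\[
\sum_{j\in\mathcal T_r}m_j\le2\omega(r),\qquad r^2\sum_{j\notin\mathcal T_r}\frac{m_j}{\bar e_j}\le4\omega(r)^2.
\]
\end{lemma}

\begin{proof}
Call the two sums $M$ and $W$. If $M>2\omega(r)$, let $u=\sqrt{2\omega(r)/M}$ on the strata in $\mathcal T_r$ and $u=0$ elsewhere. If $r\sqrt W>2\omega(r)$, let $u=r/(\bar e_j\sqrt W)$ on each $S_j$ with $j\notin\mathcal T_r$ and $u=0$ elsewhere. In either case $0\le u\le1$, $\|u\|_e\le r$ and $E[u]>2\omega(r)$. This contradicts the definition of $\omega$.
\end{proof}

\begin{lemma}\label{lem:bias}
We have $\sum_{j\in\mathcal U}m_j\bar e_j\le8\alpha_*^2$. Moreover, every function $f$ with $|f|\le1$ satisfies
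\[
E\bigl[|1-\rho|\,|f|\bigr]\le40\,B(\alpha_*,\|f\|_e).
\]
\end{lemma}

\begin{proof}
Let $\theta_j^2=E_j[(\sqrt{e/g}-1)^2]$. Then $\sum_jm_j2^{-j}\theta_j^2\le2\alpha_*^2$, and $|\sqrt{c_j}-1|\le\theta_j$ by the triangle inequality. For $j\in\mathcal U$ we have $c_j\le4(\sqrt{c_j}-1)^2\le4\theta_j^2$. With \eqref{eq:rho}, this proves the first claim.

Let $\eta_j^2=E_j[(\sqrt\rho-1)^2]\le2$. Since $c_j\eta_j^2=E_j[(\sqrt{e/g}-\sqrt{c_j})^2]\le4\theta_j^2$, we also have
\begin{equation}\label{eq:eta}
\sum_jm_j\bar e_j\eta_j^2\le8\alpha_*^2.
\end{equation}

On $\{\rho\le4\}$ we have $|1-\rho|\le3u$, where $u=|\sqrt\rho-1|\one\{\rho\le4\}\le1$. On this set $e\le8\bar e_j$, so $\|u\|_e\le8\alpha_*$ by \eqref{eq:eta}. The set therefore contributes at most $3B(8\alpha_*,\|f\|_e)\le24B(\alpha_*,\|f\|_e)$.

On $\{\rho>4\}$ we have $\rho-1\le2\sqrt\rho(\sqrt\rho-1)$. By Cauchy--Schwarz, this set contributes at most $2\sum_jm_j\eta_jd_j$, where $d_j^2=E_j[\rho f^2]\le1$. Take $u=\eta_j/2$ and $v=d_j$ on $S_j$. Then $\|u\|_e\le2\alpha_*$ by \eqref{eq:eta}, and $\|v\|_e\le2\|f\|_e$ by \eqref{eq:rho}. The contribution is thus at most $4E[uv]\le16B(\alpha_*,\|f\|_e)$.
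\end{proof}

The second-order errors of the strata will have sizes
\[
y_j=m_j(1\wedge k_j^{-2/3}),\qquad y_j'=m_j\wedge\sqrt{m_j/n}.
\]

\begin{lemma}\label{lem:sum}
For every $\tau>0$,
\begin{equation}\label{eq:parts}
\sum_{j\in\mathcal U}(y_j+y_j')\le CB(\alpha_*,\ell_n),\qquad
\sum_{j\notin\mathcal U,\ \bar e_j\ge\tau}y_j\le C\omega_1^{2/3}(n\tau)^{-1/3}.
\end{equation}
Moreover, $\sum_j(y_j+y_j')\le C\{\omega_1+B(\alpha_*,\ell_n)\}$.
\end{lemma}

\begin{proof}
Let $v=1\wedge k_j^{-1/2}$ on $S_j$, and let $x_j=E[v\one_{S_j}]$. Then $y_j,y_j'\le x_j$. Since $\|v\one_{S_j}\|_e^2\le1/n$, we have $x_j\le\omega_1$ and $\|v\|_e^2\le(J+1)/n\le3\ell_n^2$. Pairing $v$ with the indicator of the strata in $\mathcal U$, and using Lemma~\ref{lem:bias}, gives the first bound.

Next,
\[
y_j\le x_j^{2/3}(m_j/k_j)^{1/3}\le\omega_1^{2/3}(n\bar e_j)^{-1/3}.
\]
Outside $\mathcal U$ we have $\bar e_j\asymp2^{-j}$, so summing a geometric series gives the second bound.

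For the last claim, apply Lemma~\ref{lem:thr} with $r=n^{-1/2}$. The strata in $\mathcal T_r$ contribute at most $4\omega_1$. Over $j\notin\mathcal U\cup\mathcal T_r$, the sum of the $y_j$ is at most $C\omega_1$, by \eqref{eq:parts} with $\tau=1/(2n\omega_1)$. Over the same indices,
\[
\sum y_j'\le\Bigl(\sum\frac{m_j}{n\bar e_j}\Bigr)^{1/2}\Bigl(\sum\bar e_j\Bigr)^{1/2}\le C\omega_1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $L=\log(7/\delta)$ and $r=\sqrt{L/n}$, so that $n^{-1/2}\le r\le2r_\delta$. If $r>1$, then $\omega(r)=1$ and there is nothing to prove. We may therefore assume $r\le1$, which gives $r\le\omega(r)$.

Let $N_j$ be the number of treated observations in $S_j$. It is binomial with mean $k_j$. Given all the counts, the $\hat t_j$ are independent. When $N_j\ge1$, Lemma~\ref{lem:one} applies to $\hat t_j$ with $k=N_j$ and with $\nu$ the law $\nu^{(j)}$ of $(X,Y)$ given $A=1$ and $X\in S_j$. Since $\nu^{(j)}[wf]/\nu^{(j)}w=E_j[\rho f]$ for functions $f$ of $x$, the variable $Z$ of that lemma is $Z_j$.

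Multinomial counts are negatively associated \cite{JP}. Hence, for nonnegative nonincreasing functions $f_j$,
\begin{equation}\label{eq:NA}
\mathbb E\prod_jf_j(N_j)\le\prod_j\mathbb Ef_j(N_j).
\end{equation}

\emph{Step 1: averaging over the covariates.}
Let $G=\sum_j\sup_t|(\Pn-P)[\one_{S_j}(q_t-Q)]|$, which bounds $|(\Pn-P)\Delta|$. By \eqref{eq:chain}, $\mathbb EG\le C\sum_jy_j'$. Changing one observation changes $G$ by at most $2/n$. By the inequalities of McDiarmid and Hoeffding, with probability at least $1-3\exp(-L)$,
\[
|(\Pn-P)Q|+|(\Pn-P)\Delta|\le Cr+C\sum_jy_j'.
\]

\emph{Step 2: the leading term.}
By parts (i) and (ii) of Lemma~\ref{lem:one} and the bound $|Z_j|\le1$,
\[
\mathbb E[\exp(sZ_j)\mid N_j]\le\exp\varphi(s,N_j),\qquad
\varphi(s,N)=|s|\wedge C\bigl(|s|N^{-2/3}+s^2/N\bigr),
\]
where $\varphi(s,0)=|s|$. We claim that, for $k_j>0$,
\begin{equation}\label{eq:mgf}
\mathbb E\exp\varphi(s,N_j)\le\exp\bigl\{C|s|(1\wedge k_j^{-2/3})+Cs^2/k_j\bigr\}.
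\end{equation}
If $k_j\le1$ or $|s|\ge k_j/16$, this follows from $\varphi\le|s|$. Otherwise use $\Pr(N_j<k_j/2)\le\exp(-k_j/8)$ to bound the left side by
\[
\exp\varphi(s,k_j/2)+\exp(-k_j/8)(\exp|s|-1)
\le\exp\bigl\{\varphi(s,k_j/2)+|s|\exp(-k_j/16)\bigr\}.
\]
This proves \eqref{eq:mgf}. Since $\varphi$ is nonincreasing in $N$, \eqref{eq:NA} gives, for all real $\lambda$,
\[
\log\mathbb E\exp\Bigl(\lambda\sum_{j\notin\mathcal T_r}m_jZ_j\Bigr)
\le C|\lambda|\sum_jy_j+C\lambda^2\sum_{j\notin\mathcal T_r}\frac{m_j}{n\bar e_j}.
\]
Apply Chernoff's bound, use $|Z_j|\le1$ for $j\in\mathcal T_r$, and invoke Lemma~\ref{lem:thr}. With probability at least $1-2\exp(-L)$,
\[
\Bigl|\sum_jm_jZ_j\Bigr|\le C\omega(r)+C\sum_jy_j.
\]

\emph{Step 3: accuracy of the updated regression.}
Only strata with $\bar e_j>0$ matter here. Let $H_j$ and $b_j$ be the values of $H(\hat t)$ and $b$ in stratum $j$, and put $U_j=(H_j-C_0b_j)_+\le\sqrt2$. We have $\sum_jm_j\bar e_jb_j^2\le\beta^2$. By \eqref{eq:hell} and the triangle inequality,
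\[
\|\Delta\|_e\le(1+C_0)\beta+\Bigl(\frac1n\sum_jk_jU_j^2\Bigr)^{1/2}.
\]
Also $k_jU_j^2\le2N_jU_j^2+2(k_j-2N_j)_+$.

Lemma~\ref{lem:one}(iii) gives $\mathbb E[\exp(cN_jU_j^2)\mid N_j]\le3$ for a small enough $c$. Moreover,
\[
\mathbb E\exp\{(k_j-2N_j)_+/2\}\le1+\exp(k_j/2)\,\mathbb E\exp(-N_j)\le2.
\]
Multiply these bounds over $j$, using conditional independence for the first and \eqref{eq:NA} for the second. Markov's inequality then gives $\sum_jk_jU_j^2\le C(J+1+L)$ with probability at least $1-2\exp(-L)$. On this event,
\begin{equation}\label{eq:rate}
\|\Delta\|_e\le C(\beta+\ell_n+r).
\end{equation}

\emph{Step 4: conclusion.}
The three events hold together with probability at least $1-\delta$. On their intersection, \eqref{eq:dec} and Lemmas~\ref{lem:bias} and \ref{lem:sum} give
\[
|\hat\mu_1-\mu_1|\le C\omega(r)+CB(\alpha+n^{-1/2},\,\beta+\ell_n+r).
\]
By subadditivity, the last modulus is at most $B(\alpha,\beta+\ell_n)+2\omega(r)$. Since $\omega(r)\le2\omega(r_\delta)$, the theorem follows.\qed

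\section{Proofs of the Minimax Results}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bounds.}
Theorem~\ref{thm:upper} bounds the error of $\hat\psi$ by $C\{\omega_\kappa(r_\delta)+B_\kappa(\alpha,\beta)\}$. On $\mathcal P'(\alpha,\beta)$ we have $B_\kappa\le2B_{\hat\kappa}$, which gives the first rate.

On $\mathcal P(\alpha,\beta)$, use $|\sqrt\kappa-\sqrt{\hat\kappa}|\le h(e,\hat e)$. It implies $\|u\|_{\hat\kappa}\le\|u\|_\kappa+\alpha$ for $0\le u\le1$, and so $B_\kappa(\alpha,\beta)\le B_{\hat\kappa}(2\alpha,\alpha+\beta)$. It also implies that the set $S=\{\kappa<\hat\kappa/4\}$ has $\|\one_S\|_{\hat\kappa}\le2\alpha$. Hence
\[
\omega_\kappa(r_\delta)\le\omega_{\hat\kappa}(2r_\delta)+P_X(S)\le\omega_{\hat\kappa}(2r_\delta)+B_{\hat\kappa}(2\alpha,2\alpha).
\]
This gives the second rate.

\emph{Lower bounds.}
We bound the risk below by each term separately, and may assume that the term is positive. In each case choose functions attaining half of the relevant supremum. Restrict them to $\{\hat e\le1/2\}$ or to its complement, whichever keeps at least half of their value. After exchanging the arms if necessary, they vanish outside $\{\hat e\le1/2\}$, a set on which $\hat\kappa=\hat e$.

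Let $P^0$ be the law given by the initial estimates, and let $\psi^0=\psi(P^0)$. All alternatives below have $Q_0=\hat Q_0$.

(a) Take $v$ with $\|v\|_{\hat e}\le r_\delta$ and $E[v]\ge\omega_{\hat\kappa}(r_\delta)/4$. Let $P^1$ have $e=\hat e$ and $Q_1=\hat Q_1+v/4$. The chi-square divergence between the two outcome laws at $x$ is at most $v(x)^2/3$. Thus $P^1\in\mathcal P'(\alpha,\beta)$, and the Kullback--Leibler divergence between the two samples is at most $\frac13\log(1/\delta)$.

By the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least $\frac12\delta^{1/3}$. This exceeds $2\delta$ for $\delta\le1/10$. Since $\psi(P^1)-\psi^0=E[v]/4$, we obtain $\mathfrak R(\mathcal P'(\alpha,\beta))\ge E[v]/8$.

(b) Take $u,v$ with $\|u\|_{\hat e}\le\alpha$, $\|v\|_{\hat e}\le\beta$ and $E[uv]\ge B_{\hat\kappa}(\alpha,\beta)/4$. Split the covariate space into $M$ cells of equal probability. Let $\sigma(x)$ be constant on each cell, with independent uniform signs as its values. Define $P_\sigma$ and $\bar P$ by
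\begin{align*}
P_\sigma:&\quad e=\hat e\,(1+\sigma u/2),\quad Q_1=\hat Q_1-\sigma v/4,\\
\bar P:&\quad e=\hat e,\quad Q_1=\hat Q_1-uv/8.
\end{align*}
For all these laws, \eqref{eq:hell} gives $h^2(e,\hat e)\le\hat eu^2/2$ and $e\,h^2(Q_1,\hat Q_1)\le\hat ev^2/2$. Also $\kappa\ge\hat\kappa/2$. So they all lie in $\mathcal P'(\alpha,\beta)$.

Averaging $e$ and $eQ_1$ over the sign gives $\hat e$ and $\hat e(\hat Q_1-uv/8)$. Consequently the mixture of the sample laws $P_\sigma^n$ agrees with $\bar P^n$ on the event that the covariates fall in distinct cells. Their total variation distance is therefore at most $n^2/M$.

On the other hand, $\psi(\bar P)=\psi^0-D$ with $D=E[uv]/8$, while $\psi(P_\sigma)$ has mean $\psi^0$ and variance at most $1/M$. Suppose an estimator had error below $D/3$ with probability at least $0.9$ throughout the class. It would be less than $\psi^0-2D/3$ with probability at least $0.9$ under $\bar P$. Under the mixture, the same event would have probability at most $0.1+9/(MD^2)$. For large $M$ this is impossible. Hence $\mathfrak R(\mathcal P'(\alpha,\beta))\ge D/3$.

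(c) It remains to show that $\mathfrak R(\mathcal P(\alpha,\beta))\ge cB_{\hat\kappa}(\alpha,\alpha)$. Since $2uv\le u^2+v^2$, we can take $u$ with $\|u\|_{\hat e}\le\alpha$ and $E[u^2]\ge B_{\hat\kappa}(\alpha,\alpha)/4$. Lyapunov's convexity theorem gives a set $S\subset\{\hat e\le1/2\}$ with
\[
P_X(S)=E[u^2]/2,\qquad E[\hat e\one_S]=E[\hat eu^2]/2.
\]
Modify $P^0$ on $S$ by setting $e=0$ and either $Q_1=0$ or $Q_1=1$. Since $h^2(0,\hat e)\le2\hat e$, both choices lie in $\mathcal P(\alpha,\beta)$. They generate the same data, and their ATEs differ by $P_X(S)$. Hence the risk is at least $P_X(S)/2$.\qed

\subsection{Proof of Proposition~\ref{prop:poly}}

Let $F$ be the distribution function of $f(X)$. Put $x=r^{2/(\gamma+1)}\le y=s^{2/(\gamma+1)}$ and
\[
W=E\Bigl[\frac{\one\{f\le y\}}{f\vee x}\Bigr]=\frac{F(y)}y+\int_x^y\frac{F(t)}{t^2}\,dt.
\]
Then $W\ge\max\{F(x)/x,F(y)/y\}\ge c(x^{\gamma-1}+y^{\gamma-1})$. For admissible $u,v$, split according to whether $f\le x$, $x<f\le y$ or $f>y$. Cauchy--Schwarz gives
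\[
E[uv]\le F(x)+r\sqrt W+rs/y\le Cr\sqrt W.
\]
Conversely, for small $c$ the functions
\[
u=\frac{cr\,\one\{f\le y\}}{(f\vee x)\sqrt W},\qquad v=c\,\one\{f\le y\}
\]
are admissible, and $E[uv]=c^2r\sqrt W$. Thus $B_f(r,s)\asymp r\sqrt W$. In the three cases, $W$ is of order $y^{\gamma-1}$, $1+\log(y/x)$ and $x^{\gamma-1}$, respectively.\qed

\section{Proofs of Efficiency and of the Comparison}

\subsection{Proof of Theorem~\ref{thm:eff}}

We treat $\mu_1$ in the notation of Appendix B. Constants may now depend on $E[1/e]$. In particular, $\omega_1\le Cn^{-1/2}$.

Jensen's inequality gives $m_j/\bar e_j\le E[\one_{S_j}/e]$. The strata with $\bar e_j<\tau$ therefore have total probability at most $\tau E[1/e]$. By absolute continuity of the integral, there is a function $\zeta$, independent of $n$ and with $\zeta(\tau)\to0$ as $\tau\to0$, such that
\begin{equation}\label{eq:zeta}
\sum_{\bar e_j<\tau}m_j/\bar e_j\le\zeta(\tau),\qquad\sum_{\bar e_j<\tau}m_j\le\tau\zeta(\tau).
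\end{equation}
We examine the last three terms of \eqref{eq:dec}.

\emph{The bias term.}
If $0\le v\le1$ and $\|v\|_e\le\beta_n$, then for every $\tau>0$,
\[
E[v^2/e]\le\beta_n^2/\tau^2+E[\one\{e<\tau\}/e].
\]
By Cauchy--Schwarz, it follows that $B(n^{-1/2},\beta_n)=o(n^{-1/2})$. Hence $B(\alpha_*,\beta_n)=o(n^{-1/2})$. By \eqref{eq:rate}, $\|\Delta\|_e=O_P(\beta_n)$, so Lemma~\ref{lem:bias} gives $E[(1-\rho)\Delta]=o_P(n^{-1/2})$.

By \eqref{eq:parts}, we also have $\sum_{j\in\mathcal U}(y_j+y_j')=o(n^{-1/2})$. Taking $\tau=Kn^{-1/2}$ in \eqref{eq:parts} and \eqref{eq:zeta} gives $\limsup\sqrt n\sum_jy_j\le CK^{-1/3}$ for every $K$. Thus $\sum_jy_j=o(n^{-1/2})$.

\emph{The leading term.}
Let $Q^*=q_{t_j^*}$ on $S_j$, where $t_j^*$ is the population zero from Lemma~\ref{lem:one}. Let $\Xi_j$ be the sum, over treated observations in $S_j$, of
\[
\frac{w(Y-Q^*)}{\nu^{(j)}w}=\frac{\bar e_j(Y-Q^*)}{\tilde g}.
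\]
These summands are centered and bounded by $2$. We claim that
\[
\mathbb E|Z_j-\Xi_j/k_j|\le C(1\wedge k_j^{-2/3}).
\]
For $k_j\le1$, this follows from $\mathbb E|\Xi_j|\le2k_j$. For $k_j>1$, the event $\{N_j<k_j/2\}$ contributes at most $2\exp(-k_j/8)$. On its complement, Lemma~\ref{lem:one}(ii) and $\mathbb E[|\Xi_j|\mid N_j]\le2\sqrt{N_j}$ bound the conditional expectation by $Ck_j^{-2/3}+C|N_j-k_j|k_j^{-3/2}$. Since $\mathbb E|N_j-k_j|\le\sqrt{k_j}$, the claim follows.

Multiplying by $m_j$ and summing gives
\[
\sum_jm_jZ_j=\Pn f_n+o_P(n^{-1/2}),\qquad f_n=A(Y-Q^*)/\tilde g,\qquad Pf_n=0.
\]
By \eqref{eq:eta}, $E[(\sqrt e-\sqrt{\tilde g})^2]\le16\alpha_*^2\to0$. On each stratum, $Q^*-\hat Q$ has constant sign and $\nu^{(j)}[w(Q^*-\hat Q)]=\nu^{(j)}[w(Q-\hat Q)]$. Hence
\[
E[e|Q^*-\hat Q|]\le2E[e|Q-\hat Q|]\le2\beta_n.
\]
Since $e>0$ almost surely, $f_n\to f=A(Y-Q)/e$ in probability.

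On strata with $\bar e_j\ge\tau$ we have $f_n^2\le4/\tau^2$. The other strata contribute at most $4\zeta(\tau)$ to $Pf_n^2$. Thus $f_n^2$ is uniformly integrable, and $f_n\to f$ in $L^2(P)$. By Chebyshev's inequality, $\Pn f_n=\Pn f+o_P(n^{-1/2})$.

\emph{The empirical process term.}
Fix an integer $J_0$ and $\varepsilon>0$, and apply \eqref{eq:chain} to $(\Pn-P)\Delta$ stratum by stratum. The strata in $\mathcal U$ contribute $o(n^{-1/2})$ in expectation. The other strata with $j>J_0$ contribute at most
\[
C\Bigl(\sum\frac{m_j}{n\bar e_j}\Bigr)^{1/2}\Bigl(\sum\bar e_j\Bigr)^{1/2}\le C2^{-J_0/2}n^{-1/2}.
\]
With probability tending to one, $E|\Delta|\le C\|\Delta\|_e\le\varepsilon$. On this event, $\hat t_j$ lies between the smallest and largest $t$ for which $E[\one_{S_j}|q_t-Q|]\le\varepsilon$. Over that interval, the functions $\one_{S_j}(q_t-Q)$ have an envelope $F\le1$ with $PF\le2\varepsilon$. So on this event the strata with $j\le J_0$ contribute at most $C(J_0+1)\sqrt{\varepsilon/n}$ in expectation.

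Letting $n\to\infty$, then $\varepsilon\to0$, then $J_0\to\infty$ shows that $(\Pn-P)\Delta=o_P(n^{-1/2})$. Substituting into \eqref{eq:dec} gives the expansion. The last assertion follows by the delta method.\qed

\subsection{Proof of Proposition~\ref{prop:fail}}

Here $\mu_1=3/4-m/2$. Put $R_\tau(q)=\Pn[A(Y-q)/g_\tau]$. Both estimators have the form $\Pn q+R_\tau(q)$, where $q\equiv1/2$ for AIPW and $q$ is the targeted fit for TMLE. If $R_\tau(1/2)<0$, both estimators are at most $1/2$. If $R_\tau(1/2)>0$, both have $q\ge1/2$.

(i) With probability asymptotic to $\frac34n^{-1/2}$, exactly one treated observation has $X=0$, and its outcome is $0$. It contributes $-1/2$ to $R_0(1/2)$. Conditionally on this event, the other observations contribute $1/4+o_P(1)$. Hence $|T_0-\mu_1|\ge1/5$ with probability at least $cn^{-1/2}$. For $\hat\mu_1$, integrate the bound of Theorem~\ref{thm:upper}, using $B_e(0,\cdot)=0$ and $\omega_e(r)\le m+r$.

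(ii) Suppose $e(0)=1$. Uniformly in $\tau\le m/2$, we have $R_\tau(1/2)\le-1/2+1/4+o_P(1)$. The error of $T_\tau$ is then at least $1/5$ with probability tending to one. The bound of Theorem~\ref{thm:upper} is $O(n^{-1/6})$, because $\alpha(P)^2\le2m$ and $\omega_e(r)\le r$.

Suppose instead that $e(0)=m/4$. Since $P(A=1,X=0)=m^2/4$, we have, uniformly in $\tau\ge m/2$ and $q\in[0,1]^2$,
\[
\Pn q+R_\tau(q)-\mu_1=m\Bigl(1-\frac m{4\tau}\Bigr)\Bigl(q(0)-\frac14\Bigr)+O_P(n^{-1/2}).
\]
Also $R_\tau(1/2)=1/4+o_P(1)$, so $q(0)\ge1/2$ with probability tending to one. The error is then at least $m/8-O_P(n^{-1/2})$, which is of order $n^{-1/3}$. The bound of Theorem~\ref{thm:upper} is $O(n^{-1/2})$, because $\alpha(P)=0$ and $E[1/e]\le5$.

The rule $\tau$ has the same distribution under both laws, and one of the events $\{\tau\le m/2\}$ and $\{\tau\ge m/2\}$ has probability at least $1/2$. This proves the claim.\qed

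\end{document}
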